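# A Simpler Proof of the Strategy Grafting Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy grafting builds a strategy for a finite two-player zero-sum extensive game by re-solving $p$ separate parts of a base strategy and combining the results. Waugh, Bard and Bowling proved that the gains of these grafts add up. They also proved that when each graft is an $\epsilon$-Nash equilibrium of its sub-game, the combination does at most $3p\epsilon$ worse than the base strategy against an $\epsilon$-best response to that strategy. Most of their proof is a calculation over a partition of the terminal histories. In this paper we prove the same theorem without the partition or the calculation. We attach an on/off switch to each graft and observe that expected utility is affine in the switches, because every function of one bit is affine. We keep the three closing inequalities of the original proof, and give a game in which all three are tight.

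## 1 Introduction

When an extensive game is too large to solve at once, it is natural to improve a strategy one part at a time. Under imperfect information this needs care, since parts that are computed separately may work poorly together. Strategy grafting, due to Waugh, Bard and Bowling [7], coordinates the parts by solving each one with the same base strategy fixed around it. Their main theorem says that the gains of the parts add, and bounds the total from below against a near best response to the base strategy.

Later work has combined partial solutions in other ways. Gibson and Szafron [3] give a general framework for stitching expert strategies onto a base strategy. Safe sub-game solving [1, 2] obtains worst-case guarantees by modifying the sub-games that are solved. Tian, Gong and Jiang [5] express the effect of any change of strategy as a sum of local terms, built from reach probabilities and continuation values. Additivity of grafts can be deduced from their formula, but one must first prove the formula and then check that each graft leaves the terms of the others unchanged. The simplest earlier proof of the grafting theorem that we know is therefore the original one.

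In this paper, we give a simpler proof of the full theorem. We consider every way of turning the grafts on or off, and show that expected utility is an affine function of these choices. The gains of the grafts are its coefficients, so there is nothing to calculate in order to add them.

Two ingredients come from [7]: the fact that a play of the game meets at most one graft, and the estimate for a single graft. Reasoning from the linearity of utility in reach probabilities is standard and underlies the sequence form [6]. A related affine viewpoint appears in Zhang and Sandholm [8, Theorem 9], whose sub-game solving method turns an equilibrium strategy into an affine combination of equilibrium strategies. Our contribution is the short argument for additivity, along with an example showing that the constant $3p$ is exact.

## 2 Background

We use the standard model of a game with imperfect information [4], in the notation of [7].

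**Definition 1 (Extensive Game)** *A finite two-player zero-sum **extensive game** $\Gamma$ is played on a finite tree, whose nodes are **histories** and whose leaves form the set $Z$ of **terminal histories**.*

- *Every non-terminal history belongs to player 1, player 2 or chance. Its outgoing edges are **actions**. Chance draws its actions from fixed distributions.*
- *The set $H_i$ of histories belonging to player $i$ is partitioned into **information sets**. Histories in one information set offer the same actions.*
- *At $z \in Z$, player 2 pays player 1 the **utility** $u_1(z)$.*

Perfect recall is assumed in [7], but the proof will not need it.

**Definition 2 (Strategy)** *A **strategy** $\sigma_i$ gives a distribution over the actions at each history in $H_i$, and is constant on information sets. Player 1's **expected utility** is*

$$u_1(\sigma_1,\sigma_2)=\sum_{z\in Z}u_1(z)\Pr(z\mid\sigma_1,\sigma_2), \tag{1}$$

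*where $\Pr(z\mid\sigma_1,\sigma_2)$ is the product of the action probabilities on the path to $z$. Player 2's expected utility is its negative.*

**Definition 3 (Best Response and Equilibrium)** *A strategy is an **$\epsilon$-best response** to an opposing strategy if no alternative earns its player over $\epsilon$ more against that strategy. Two strategies that are $\epsilon$-best responses to each other form an **$\epsilon$-Nash equilibrium**.*

## 3 Strategy Grafting

We first recall the construction of [7], written for player 1. It divides her decisions into blocks $G_1,\dots,G_p$ to be re-solved and a block $G_0$ to be left alone.

**Definition 4 (Grafting Partition)** *A family $G=\{G_0,G_1,\dots,G_p\}$ is a **grafting partition** when*

1. *it partitions $H_1$,*
2. *each information set of player 1 lies within one block, and*
3. *for $j\ge1$, every history in $H_1$ that extends a history in $G_j$ lies in $G_j\cup G_0$.*

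**Definition 5 (Grafted Strategy)** *Fix a **base strategy** $\sigma_1$ and a grafting partition $G$. For $1\le j\le p$, the sub-game $\Gamma^{\sigma_1,j}$ is obtained from $\Gamma$ by handing player 1's moves outside $G_j$ to chance, which plays them as $\sigma_1$ does. A **graft** is an $\epsilon$-Nash equilibrium $(\sigma_1^{*,j},\sigma_2^{*,j})$ of this sub-game. Given one graft for each $j$, the **grafted strategy** $\sigma_1^*$ follows $\sigma_1$ on $G_0$ and $\sigma_1^{*,j}$ on $G_j$.*

As in [7], we identify player 1's strategies in $\Gamma^{\sigma_1,j}$ with her strategies in $\Gamma$ that agree with $\sigma_1$ outside $G_j$. In particular, $\sigma_1$ is available in every sub-game, and so is every strategy of player 2.

**Theorem 1** *[7, Theorem 1] Let $\sigma_1^*$ be a grafted strategy with base strategy $\sigma_1$, and let $\sigma_2$ be an $\epsilon$-best response to $\sigma_1$. Then*

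$$u_1(\sigma_1^*,\sigma_2)-u_1(\sigma_1,\sigma_2)=\sum_{j=1}^p\Big(u_1(\sigma_1^{*,j},\sigma_2)-u_1(\sigma_1,\sigma_2)\Big)\ge-3p\epsilon.$$

PROOF. For $x\in\{0,1\}^p$, let $U(x)$ be player 1's expected utility against $\sigma_2$ when she follows $\sigma_1^{*,j}$ on each $G_j$ with $x_j=1$, and $\sigma_1$ elsewhere. By condition 3, the path to a terminal history meets at most one of $G_1,\dots,G_p$, so its probability depends on at most one bit of $x$. Every function of one bit is affine, and $U$ is a linear combination of these probabilities, so

$$U(x)=U(0)+c_1x_1+\dots+c_px_p \tag{2}$$

for some constants $c_j$. Turning on switch $j$ alone shows that $c_j$ is the $j$th summand in the theorem. Turning on all the switches then gives the equality.

For the bound, $\sigma_2$ is an $\epsilon$-best response to $\sigma_1$, and $\sigma_1^{*,j}$ and $\sigma_2^{*,j}$ are $\epsilon$-best responses to each other in $\Gamma^{\sigma_1,j}$. These three facts give, in order,

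$$u_1(\sigma_1,\sigma_2)\le u_1(\sigma_1,\sigma_2^{*,j})+\epsilon\le u_1(\sigma_1^{*,j},\sigma_2^{*,j})+2\epsilon\le u_1(\sigma_1^{*,j},\sigma_2)+3\epsilon. \tag{3}$$

Hence each $c_j\ge-3\epsilon$. ∎

The saving is in the first paragraph, which replaces equations (4)–(13) of [7]. There, the terminal histories are partitioned into $p+1$ classes, and the total gain is expanded into a triple sum over grafts, classes and histories. The off-diagonal terms are cancelled, the grafted strategy is substituted into the remaining terms, and the classes are merged again, for seven equalities in all. Here we never record which graft a path meets, and we never compare its probabilities under two strategies. It is enough that each probability is affine, since this property survives summation. The chain (3) is equations (14)–(15) of [7].

The application to abstraction follows as it does in the original paper.

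**Corollary 1** *[7, Corollary 1] Let $(\sigma_1,\sigma_2)$ be an $\epsilon$-Nash equilibrium of an abstraction of $\Gamma$ that restricts only player 1's strategies. Then every grafted strategy $\sigma_1^*$ in $\Gamma$ with base strategy $\sigma_1$ satisfies $u_1(\sigma_1^*,\sigma_2)\ge u_1(\sigma_1,\sigma_2)-3p\epsilon$.*

PROOF. Player 2 is unrestricted, so $\sigma_2$ is an $\epsilon$-best response to $\sigma_1$ in $\Gamma$ and Theorem 1 applies. ∎

## 4 Examples

Conditions 1 and 2 serve only to make the switched strategies well defined. Beyond that, the proof uses condition 3 once and each of three best response assumptions once. Two small games show that none of these four assumptions can be dropped. Neither game is needed for the proof.

### 4.1 A Tight Game

Fix $p\ge1$ and $\epsilon_1,\epsilon_2,\epsilon_3\ge0$. Chance draws $j$ uniformly from $\{1,\dots,p\}$ and reveals it to player 1, who chooses *keep* or *change*. Player 2 observes nothing and chooses *left* or *right*. Utilities are given in the first two columns of Table 1. Zhang and Sandholm [8, Proposition 3] use the same layout, with other utilities, to show that errors from independent re-solving can accumulate.

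| | $\Gamma$: *left* | $\Gamma$: *right* | $\Gamma^{\sigma_1,j}$: *left* | $\Gamma^{\sigma_1,j}$: *right* |
|---|---|---|---|---|
| *keep* | $0$ | $-\epsilon_1$ | $0$ | $-\epsilon_1$ |
| *change* | $-p(\epsilon_1+\epsilon_2+\epsilon_3)$ | $-\epsilon_1-p\epsilon_2$ | $-\epsilon_1-\epsilon_2-\epsilon_3$ | $-\epsilon_1-\epsilon_2$ |

Table 1: Player 1's utilities in the game, and her expected utilities in each sub-game

**Setup.** Let $G_j$ contain player 1's decision after draw $j$, and let $G_0$ be empty. The base strategy always keeps, and $\sigma_2$ plays *left*. In a sub-game, player 1 controls her move with probability $1/p$ and otherwise keeps, which gives the last two columns of the table. Take (*change*, *right*) as every graft.

**Results.** Against *keep*, the action *left* falls short of a best response by $\epsilon_1$. In each sub-game, *change* falls short against *right* by $\epsilon_2$, and *right* falls short against *change* by $\epsilon_3$. The grafted strategy always changes, so

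$$u_1(\sigma_1^*,\sigma_2)-u_1(\sigma_1,\sigma_2)=-p(\epsilon_1+\epsilon_2+\epsilon_3).$$

When all three parameters equal $\epsilon$, the assumptions of Theorem 1 hold, every step of (3) is an equality, and the loss is exactly $3p\epsilon$. When any two parameters are zero and the third grows, two of the best response assumptions hold exactly while the loss is unbounded.

### 4.2 Two Grafts on One Path

Now let player 1 choose *keep* or *change* twice in succession, with perfect information, and give player 2 no moves. Player 1's utility is $-1$ if she changes both times and $0$ otherwise. Place her first decision in $G_1$ and her second decisions in $G_2$. This violates only condition 3.

If the base strategy always keeps, then every strategy earns $0$ in both sub-games, so always changing is an exact graft in each. However, $U(x)=-x_1x_2$, which is not affine. With $\epsilon=0$, both the equality and the bound in Theorem 1 fail.

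## 5 Conclusion

We have reproved the strategy grafting theorem with its original assumptions and constant. A play of the game depends on at most one graft, so expected utility is affine in the choice of which grafts to use, and the estimate of Waugh, Bard and Bowling bounds each coefficient below by $-3\epsilon$. Since the resulting bound is attained for every $p$, a smaller constant would require further assumptions on the game or on how the grafts are selected.
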